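\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\title{Sharp total variation asymptotics for polynomial Wschebor functionals and symmetric multiple integrals of matrix Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathfrak H}
\newcommand{\M}{\mathbf M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

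\begin{document}
\maketitle

\begin{abstract}
Donati-Martin and Rouault obtained Gaussian fluctuations in Wschebor's theorem for the Hermitian Brownian motion of fixed size $N$. We let $N$ grow and study the total variation distance to the Gaussian matrix with the same covariance. For a multiple integral of fixed order with a normalized real symmetric kernel, this distance has, for every $N$, the exact order $\min(1,N\max(|R_3|,R_4))$, where $R_3,R_4$ are free cumulants of the corresponding Wigner integral. For a compactly supported smoothing at scale $\ve$ and the Hermite trace polynomial with leading term $\pm X^n$, $n\ge2$, the distance tends to zero if and only if $N^2\ve\to0$ ($n$ even) or $N\ve\to0$ ($n$ odd). We find its limit in the critical window. As long as $N$ is bounded by a power of $1/\ve$, the standardized fluctuation matrix is within $O(\sqrt\ve)$ of a one-matrix model with a convex polynomial potential.
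\end{abstract}

\section{Introduction}

Wschebor \cite{W} discovered in 1992 that the normal law can be read from a single Brownian path. Almost surely, the occupation measure on $[0,1]$ of $t\mapsto\ve^{-1/2}(W(t+\ve)-W(t))$ tends to $\mathcal N(0;1)$ as $\ve\to0$.

Donati-Martin and Rouault \cite{DR} carried this over to the free Brownian motion $\mathbf S$ and to the bilateral Hermitian Brownian motion $W^{(N)}$, normalized by $\E|W^{(N)}_{ij}(t)|^2=|t|/N$. Throughout, $\varphi$ is a real compactly supported function of bounded variation with $\Vert\varphi\Vert_2=1$, and
\[
\mathbb W^{\ve,N}(t)=\ve^{-1/2}\int\varphi\Big(\frac{t-s}{\ve}\Big)\,dW^{(N)}(s).
\]
The process $\mathbf S^\ve$ is defined from $\mathbf S$ in the same way. The main theorem of \cite{DR} deals with the fluctuation matrix
\begin{equation}\label{Fe}
F_\ve(P)=\ve^{-1/2}\int_0^1\Big(P(\mathbb W^{\ve,N}(t))-\E P(\mathbb W^{\ve,N}(t))\Big)\,dt
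\end{equation}
when $P$ is the Hermite trace polynomial $H_{\alpha_n}$ of \cite{AB}. Up to a sign, $H_{\alpha_n}(X)$ is the projection of $X^n$ on the $n$th Wiener chaos. For fixed $N$, the limit in law of (\ref{Fe}) is a Gaussian matrix. In the free case, it is semicircular.

Neither statement says whether a \emph{large} fluctuation matrix can be distinguished from a Gaussian one. For a centered random vector or matrix $F$, we therefore consider
\[
\TV(F)=\sup_A|\mathbb P(F\in A)-\mathbb P(G_F\in A)|,
\]
where $G_F$ is centered Gaussian with the covariance of $F$. When $\TV(F)\to0$, every limit law for the entries, eigenvalues or eigenvectors of $G_F$ also holds for $F$.

In dimension one, the answer is given by the Fourth Moment Theorem \cite{NuP} in its optimal form.

\begin{theorem}[\cite{NPopt}]\label{thNP}
Let $(Y_j)$ be variables of variance one in a fixed Wiener chaos, with $\E Y_j^4\to3$. Then $\TV(Y_j)$ has the exact order $\max(|\E Y_j^3|,\E Y_j^4-3)$.
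\end{theorem}

The Fourth Moment Theorem has a free counterpart for Wigner integrals $I_n^S(f)$, see \cite{KNPS,Ceb}. It is pointed out in \cite{DR} that such a theory is missing for the matrix integrals
\begin{equation}\label{In}
I_n^N(f)=\int f(t_1,\dots,t_n)\,dW^{(N)}(t_1)\cdots dW^{(N)}(t_n),
\end{equation}
whose entries are defined as multiple Wiener--It\^o integrals.

Here we extend Theorem \ref{thNP} to all $N$. Let $n\ge2$, let $f$ be real and symmetric with $\Vert f\Vert_2=1$, and let $R_3,R_4$ be the third and fourth free cumulants of $I_n^S(f)$. Theorem \ref{thFM} states that
\begin{equation}\label{intro1}
\TV(I_n^N(f))\asymp\min\big(1,\,N\max(|R_3|,R_4)\big),
\end{equation}
with constants depending on $n$ only. Moreover, as $R_4\to0$ and uniformly in $N$,
\[
\TV(I_n^N(f))=\Psi\Big(N\sqrt{R_3^2/3+R_4^2/4}\Big)+o(1),\qquad\Psi(\sigma):=2\Phi(\sigma/2)-1,
\]
where $\Phi$ is the standard normal distribution function.

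This gives the exact range of dimensions in which $F_\ve(H_{\alpha_n})$, $n\ge2$, is Gaussian in total variation. It is $N\ll\ve^{-1/2}$ for even $n$ and $N\ll\ve^{-1}$ for odd $n$ (Theorem \ref{thW}). When $N$ is bounded by a power of $1/\ve$, we also treat every ordinary polynomial $P$ of degree at least two, and we identify the law beyond the threshold. After standardization, it is a one-matrix model up to an error $O(\sqrt\ve)$ (Theorem \ref{thMM}).

The closest earlier results concern Wishart matrices. Their Gaussian threshold was found in \cite{BDER,JL}, the critical profile in \cite{RR}, and non-Gaussian approximations beyond it in \cite{CW}. These works use the explicit Wishart law. Other quadratic models are studied in \cite{BBH,NZ}, and sufficient conditions for tensors are given in \cite{Mik}. The general multivariate estimates of \cite{NPS,LNP} lead to square roots of fourth cumulants, whereas (\ref{intro1}) is linear in $R_4$. For a fixed polynomial in independent Gaussian matrices, universality of local eigenvalue statistics is studied in \cite{FG,GHW}.

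Our proofs use the iterated Malliavin expansion of Nourdin and Peccati \cite{NPcum}; see \cite{Fa} for the related higher-order Stein kernels. The difficulty is to remove the derivatives from the test function without losing a power of the dimension. We do so by inverting the Stein matrix in operator norm with a truncated Neumann series, which keeps all the weights polynomial.

Sec. \ref{sec:vec} proves a general theorem for vectors of Gaussian polynomials. It is applied to (\ref{In}) in Sec. \ref{sec:mat} and to (\ref{Fe}) in Sec. \ref{sec:fluc}. The one-matrix model is obtained in Sec. \ref{sec:beyond}. Three lemmas on diagrams are proved in Sec. \ref{sec:app}.

\section{The vector case}\label{sec:vec}

\subsection{Notations and result}

Let $V$ be a Euclidean space of dimension $d$. Let $G,Z$ be standard Gaussian vectors in $V$, independent of everything else. We use an isonormal process over a real separable Hilbert space $\HH$, with the usual operators $I_q,D,\delta,L$ and contractions $\otimes_r$ of \cite{NPbook}. A \emph{polynomial variable} is a finite sum of multiple integrals with values in a Hilbert space. On polynomial variables of bounded degree, the norms $\Vert\cdot\Vert_p$, $1\le p<\infty$, are equivalent, and $D,\delta$ are bounded in $L^2$. The constants do not depend on the spaces.

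The factors of a tensor product are called \emph{legs}. We write $|T|$ for the Hilbert norm of a tensor and $T\cdot T'$ for the full contraction. A \emph{flattening} of $T$ is the operator obtained by declaring some legs to be inputs and the others outputs. It is \emph{proper} if both sets are nonempty. Its norm means its operator norm, which is at most $|T|$.

A \emph{diagram} is a finite family of tensors, the vertices, with a pairing of some legs belonging to distinct vertices. Its value is obtained by contracting the pairs. The expectation of a product of multiple integrals is the sum of the diagrams on their kernels in which all $\HH$-legs are paired. Their joint cumulant is the sum of the connected ones \cite{PT}.

Consider a $V$-valued variable with identity covariance,
\begin{equation}\label{F}
F=\sum_{q=1}^nI_q(f_q),\qquad f_q\in V\otimes\HH^{\odot q}.
\end{equation}
The flattening $f_q:V\to\HH^{\otimes q}$ has norm at most $1$, so $|f_q|\le\sqrt d$. Let $\kappa_k\in V^{\otimes k}$ be the $k$th cumulant tensor of $F$.

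\begin{definition}
$F$ is \emph{$\theta$-spread} if the following flattenings have norm at most $\theta$:
\begin{itemize}
\item[(S1)] $f_q:\HH^{\otimes r}\to V\otimes\HH^{\otimes(q-r)}$, for $1\le r<q\le n$;
\item[(S2)] $f_q\otimes_qf_{q'}$, with the $V$-leg of $f_{q'}$ as its only input, for $1\le q<q'\le n$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thV}
Fix integers $n\ge2$, $a,b\ge1$ and $m\ge n(a+b+1)$. For $F$ as in (\ref{F}), set $\sigma^2=\sum_{k=3}^m|\kappa_k|^2/k!$.
\begin{enumerate}
\item[1)] If $F$ is $\theta$-spread with $0<\theta\le1$ and $d\le\theta^{-a}$, then
\[
c\min(1,\sigma)-C\theta^b\le\TV(F)\le C(\sigma+\theta^b),
\]
where $c,C>0$ depend only on $n,a,b,m$.
\item[2)] Under the same assumptions, $\TV(F)-\Psi(\sigma)\to0$ as $\theta\to0$, uniformly in $F$ and $d$.
\item[3)] Consider a sequence of $\theta$-spread vectors with $\theta$ bounded and $d$ arbitrary. If $|\kappa_k|\to\infty$ for some fixed $k\ge3$, then $\TV(F)\to1$.
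\end{enumerate}
\end{theorem}

In the rest of this section, constants may depend on $n,a,b,m$ and on the degrees, orders and exponents involved. They do not depend on $F$, $d$ or $\theta$.

\subsection{Integration by parts}

The first lemma is proved in Sec. \ref{sec:app}.

\begin{lemma}\label{lemflat}
Let $F$ be $\theta$-spread.
\begin{enumerate}
\item[1)] If $\theta\le1$, $r\ge1$ and $q+q'>2r$, every flattening of $f_q\otimes_rf_{q'}$ which separates the two $V$-legs has norm at most $\theta$.
\item[2)] Take a connected diagram with $k\ge2$ vertices among the $f_q$, all $\HH$-legs being paired and all $V$-legs free. Its proper flattenings have norm at most $\max(1,\theta)^k$. If $k\ge3$ and $\theta\le1$, they have norm at most $\theta$.
\end{enumerate}
\end{lemma}

In the next two lemmas we make the assumptions of Theorem \ref{thV} 1). Put $s=\theta^{a+b}$. For a Borel function $g$ from $V$ to a Euclidean space $E$ with $|g|\le1$, let $g_s(x)=\E g(x+sZ)$. Let $H_j(x)\in V^{\otimes j}$ be the Hermite tensor. Since $\nabla^jg_s(x)=s^{-j}\E[H_j(Z)\otimes g(x+sZ)]$, Bessel's inequality gives
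\begin{equation}\label{gs}
|\nabla^jg_s|\le\sqrt{j!}\,s^{-j}.
\end{equation}

\begin{lemma}\label{lemIBP}
\begin{enumerate}
\item[1)] For every polynomial variable $X$ with values in $V^{\otimes j}\otimes E$,
\[
|\E[X\cdot\nabla^jg_s(F)]|\le C\Vert X\Vert_2 .
\]
\item[2)] If $E=\R$ and $T\in V^{\otimes j}$ is deterministic and symmetric,
\[
|\E[T\cdot\nabla^jg_s(F)]|\le(\sqrt{j!}+C\theta^{1/2})\,|T| .
\]
\item[3)] If $E=\R$, then $|\E g(F)-\E g_s(F)|\le C\theta^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the noncommutative Khintchine inequality in the following form. For $p\ge2$ and $w\in V\otimes V\otimes\HH^{\otimes l}$,
\[
\big(\E\Vert I_l(w)\Vert_{S_p}^p\big)^{1/p}\le C_{p,l}\max\Vert w\Vert_{S_p},
\]
where $S_p$ is the Schatten norm and the maximum is over the flattenings separating the two $V$-legs. For the decoupled chaos built on $l$ independent copies of the process, this is the iterated inequality of \cite{HP}, \cite[Sec. 9.8]{Pi}. Conditioning on the sum of the copies turns that chaos into $l^{-l/2}I_l(w)$.

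For $w=f_q\otimes_rf_{q'}$ as in Lemma \ref{lemflat} 1), we have $|w|\le d$. The maximum is then at most $\theta^{1-2/p}d^{2/p}$, which is at most $\theta^{1/2}$ for $p\ge4(a+1)$.

View $u=-DL^{-1}F=\sum_qI_{q-1}(f_q)$ as an operator $V\to\HH$ and $DF$ as an operator $\HH\to V$. Put $B=DF\,u$. Then $\E B=\Id$ and $\E u^*u\le\Id$. By the product formula, the centered parts of $B$ and $u^*u$ are bounded combinations of the $I_l(w)$ just considered. Hence, for every $p<\infty$,
\begin{equation}\label{opB}
\Vert B-\Id\Vert_{L^p(\op)}\le C\theta^{1/2},\qquad\Vert u\Vert_{L^p(\op)}\le C .
\end{equation}
For $j\ge1$, let $J=2(a+b)j+1$ and
\[
\Lambda=\sum_{i=0}^{J-1}(\Id-B)^i,\qquad\Delta=(\Id-B)^J .
\]
These are polynomial variables, and $B\Lambda=\Id-\Delta$. By (\ref{opB}), in every $L^p(\op)$ we have $\Lambda-\Id=O(\theta^{1/2})$ and $\Delta=O(\theta^{1/2}s^j)$.

1) Let these operators act on the first leg of $X$, and write $X=B\Lambda X+\Delta X$. By the chain rule,
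\[
(B\Lambda X)\cdot\nabla^jg_s(F)=(u\Lambda X)\cdot D\big(\nabla^{j-1}g_s(F)\big).
\]
Duality and (\ref{gs}) give
\begin{equation}\label{step}
\E[X\cdot\nabla^jg_s(F)]=\E[\delta(u\Lambda X)\cdot\nabla^{j-1}g_s(F)]+O(\theta^{1/2}\Vert X\Vert_2).
\end{equation}
The variable $u\Lambda X$ is polynomial of bounded degree. Therefore
\[
\Vert\delta(u\Lambda X)\Vert_2\le C\Vert u\Lambda\Vert_{L^4(\op)}\Vert X\Vert_4\le C\Vert X\Vert_2 ,
\]
and 1) follows by induction on $j$, the case $j=0$ being trivial.

2) In the same way, $\delta(u\Lambda X)-\delta(uX)=O(\theta^{1/2}\Vert X\Vert_2)$ in $L^2$. If $X=I_l(w)$, the product formula writes $\delta(uX)$ as a sum of multiple integrals. Their kernels are obtained by contracting $f_q$ and $w$ along one $V$-leg and $r$ $\HH$-legs, with $0\le r\le q-1$. By (S1), the terms with $r\ge1$ are $O(\theta|w|)$. Those with $r=0$ form the Wick product $F\diamond X$, contracted along $V$.

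By 1), we may thus replace $\delta(u\Lambda X)$ by $F\diamond X$ in (\ref{step}). After $j$ steps,
\[
\E[T\cdot\nabla^jg_s(F)]=\E[(T\cdot F^{\diamond j})\,g_s(F)]+O(\theta^{1/2}|T|).
\]
The second moment of $T\cdot F^{\diamond j}$ is a sum over the diagrams joining two rows of $j$ kernels, with no pair inside a row. Those whose components all have two vertices add up to $j!\,|T|^2$, since $F$ has identity covariance. Each of the others is at most $\theta|T|^2$ by Lemma \ref{lemflat} 2). This proves 2).

3) Take $j=1$, so that the Hilbert norm $|\Delta|$ is $O(\theta^b)$ in every $L^p$. Let $\chi\in[0,1]$ be a smooth function of $|\Delta|^2$, equal to $1$ for $|\Delta|\le1/4$ and to $0$ for $|\Delta|\ge1/2$. Then $\E(1-\chi)\le C\theta^b$.

For $y\in V$ put $w=\chi\,u\Lambda(\Id-\Delta)^{-1}y$, so that $DF\,w=\chi y$. The map $\Delta\mapsto\chi(\Id-\Delta)^{-1}y$ is bounded and Lipschitz, with constants $C|y|$. Also $|u\Lambda|$ and $|D(u\Lambda)|$ are $O(\sqrt d)$ in every $L^p$. Hence
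\[
\Vert\delta(w)\Vert_2\le\Vert w\Vert_2+\Vert Dw\Vert_2\le C\sqrt d\,|y| .
\]
For smooth compactly supported $g$ and every $x\in V$, we have $\E[\chi\,\partial_yg(F+x)]=\E[g(F+x)\delta(w)]$. Integrating along the segment $[0,y]$,
\[
|\E[\chi\,(g(F+y)-g(F))]|\le C\sqrt d\,|y| .
\]
This bounds the total variation of a signed measure, so it extends to Borel $g$. Take $y=sZ$ and use $ds\le\theta^b$.
\end{proof}

\begin{lemma}\label{lemStein}
There is a polynomial variable $\Gamma$ of bounded degree, with $\Vert\Gamma\Vert_2\le C\theta^b$, such that
\begin{equation}\label{stein}
\E[F\cdot h(F)-\dv h(F)]=\sum_{k=3}^m\frac{\kappa_k\cdot\E\nabla^{k-1}h(F)}{(k-1)!}+\E[\Gamma\cdot\nabla^mh(F)]
\end{equation}
for every smooth $h:V\to V$ whose derivatives have polynomial growth.
\end{lemma}

\begin{proof}
As in \cite{NPcum}, let $\Gamma_1=F$ and $\Gamma_{k+1}=\langle-DL^{-1}\Gamma_k,DF\rangle_\HH\in V^{\otimes(k+1)}$. Then
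\[
\E[\Gamma_k\cdot\nabla^{k-1}h(F)]=\E\Gamma_k\cdot\E\nabla^{k-1}h(F)+\E[\Gamma_{k+1}\cdot\nabla^kh(F)].
\]
Sum over $k\le m$. Taking $h(x)=ye^{i\xi\cdot x}$ and expanding at $\xi=0$ shows that $\E\Gamma_k$, symmetrized in its last $k-1$ legs, equals $\kappa_k/(k-1)!$. This gives (\ref{stein}) with $\Gamma=\Gamma_{m+1}$.

By the product formula, $\Gamma$ is a bounded combination of multiple integrals whose kernels are built as follows. Start from some $f_q$, of norm at most $\sqrt d$. Then, $m$ times, contract with some $f_q$ along $r\ge1$ $\HH$-legs and symmetrize.
\begin{itemize}
\item If $r=q$, the Hilbert norm does not increase and the degree drops by at least one.
\item If $r<q$, the Hilbert norm is multiplied by at most $\theta$ and the degree grows by at most $n-2$.
\end{itemize}
The final degree is nonnegative. So the number $l$ of steps of the second kind satisfies $n+l(n-2)\ge m-l$, whence $l\ge m/n-1\ge a+b$. Therefore $\Vert\Gamma\Vert_2\le C\sqrt d\,\theta^{a+b}\le C\theta^b$.
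\end{proof}

\subsection{Proof of Theorem \ref{thV}}

\noindent\underline{Proof of 3).}
Given a subsequence, let $k\ge3$ be the least index for which $|\kappa_k|$ is unbounded. Extract again so that $|\kappa_k|\to\infty$. Put $T=\kappa_k/|\kappa_k|$ and $p(x)=T\cdot H_k(x)$. Then $p(G)$ has mean $0$ and variance $k!$.

The generating function of the $H_k$ is $e^{\xi\cdot x-|\xi|^2/2}$. So $\E H_k(F)$ is the sum of the products of cumulants over the partitions of $k$ points into blocks of size at least $3$. Hence $\E p(F)=|\kappa_k|+O(1)$.

Likewise, $\Var p(F)$ is a sum over partitions of two rows of $k$ points. In these, some block meets both rows, and each block contained in one row has size between $3$ and $k-1$. The blocks contained in one row have bounded Hilbert norm, and we contract them with the two copies of $T$. The other blocks act through proper flattenings of cumulants, which are bounded by Lemma \ref{lemflat} 2). Thus $\Var p(F)=O(1)$, and Chebyshev's inequality gives $\TV(F)\to1$.

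\medskip
\noindent\underline{An expansion.}
For a polynomial $T(\xi)=\sum_lT_l\cdot\xi^{\otimes l}$ with symmetric $T_l$, set
\[
T^\diamond=\sum_lT_l\cdot H_l(G),\qquad\Vert T\Vert_*^2=\E(T^\diamond)^2=\sum_ll!\,|T_l|^2 .
\]
We have $\E[T(\nabla)g_s(G)]=\E[g_s(G)T^\diamond]$. Define
\[
K_t(\xi)=\sum_{k=3}^me^{-kt}\,\frac{\kappa_k\cdot\xi^{\otimes k}}{k!},\qquad K_t'=\partial_tK_t,
\]
so that $\Vert K_0\Vert_*=\sigma$. Fix an integer $J\ge0$ and assume $\sigma\le\sigma_0$. We claim that, for every real Borel $g$ with $|g|\le1$,
\begin{multline}\label{expan}
\Big|\E g(F)-\E\Big[g(G)\sum_{j=0}^J\frac{(K_0^j)^\diamond}{j!}\Big]\Big|\\
\le C\theta^b+\frac{\sqrt{m(J+1)}+C\theta^{1/2}}{J!}\int_0^\infty\Vert K_t'(K_0-K_t)^J\Vert_*\,dt ,
\end{multline}
where $C$ also depends on $J$ and $\sigma_0$.

We may replace $g$ by $g_s$. For the first term this is Lemma \ref{lemIBP} 3). For the second, let $p$ be a polynomial of bounded degree. The derivative in the direction $y$ of $p$ times the Gaussian density has $L^1$ norm at most $C|y|\,\Vert p(G)\Vert_2$. So the error is $O(s\sqrt d)$.

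Let $F_t=e^{-t}F+\sqrt{1-e^{-2t}}Z$. This vector is again $\theta$-spread, over $\HH\oplus V$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup on $V$, and let $h$ be smooth and real with bounded derivatives. Apply (\ref{stein}) to $\nabla P_th$ and use $\nabla^kP_t=e^{-kt}P_t\nabla^k$. We get
\[
\frac d{dt}\E h(F_t)=\E[K_t'(\nabla)h(F_t)]-e^{-(m+1)t}\,\E[\Gamma\cdot\nabla^{m+1}h(F_t)].
\]
The polynomial $Q_t=\sum_{j\le J}(K_0-K_t)^j/j!$ satisfies $\partial_tQ_t+K_t'Q_t=K_t'(K_0-K_t)^J/J!$. By Lemma \ref{lemIBP} 1) for $F_t$,
\[
\frac d{dt}\E[Q_t(\nabla)g_s(F_t)]=\frac1{J!}\E\big[\big(K_t'(K_0-K_t)^J\big)(\nabla)g_s(F_t)\big]+O(e^{-t}\theta^b).
\]
Apply Lemma \ref{lemIBP} 2) to each homogeneous part on the right; there are at most $m(J+1)$ of them. Integrating over $t\ge0$ gives (\ref{expan}).

\medskip
\noindent\underline{Proof of 2).}
Take a sequence with $\theta\to0$. By 3) and extraction, we may assume that $|\kappa_k|^2/k!\to\lambda_k^2<\infty$ for $3\le k\le m$. Let $\zeta_k$ be independent $\mathcal N(0;\lambda_k^2)$ variables. Put $\zeta=\sum\zeta_k$ and $\lambda^2=\sum\lambda_k^2$.

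The proper flattenings of $\kappa_k$ are $O(\theta)$ by Lemma \ref{lemflat} 2). Consider a connected diagram on the $\kappa_k$, with at least three vertices and no free leg. Any two adjacent vertices form a contraction in which one of them acts through a proper flattening. So the diagram is $O(\theta)$.

By the diagram formula, the joint moments of Wick products of the variables $\kappa_k\cdot H_k(G)/k!$ therefore converge to those of the corresponding Wick products of the $\zeta_k$. In particular $K_0^\diamond\to\zeta$ in law and in moments. If $p_j$ is the polynomial such that $\zeta^{\diamond j}=p_j(\zeta)$, we also have $(K_0^j)^\diamond-p_j(K_0^\diamond)\to0$ in $L^2$.

A Wick product of $J+1$ jointly Gaussian variables has $L^2$ norm at most $\sqrt{(J+1)!}$ times the product of their norms. By dominated convergence, the upper limit of the right side of (\ref{expan}) is thus at most
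\[
\eta_J=m^{3/2}(J+1)\lambda^{J+1}/\sqrt{J!}\,.
\]
Every limit point of $2\TV(F)$ is then within $\eta_J$ of $\E|\sum_{j=1}^J\zeta^{\diamond j}/j!|$. As $J\to\infty$, $\eta_J\to0$ and this expectation tends to $\E|e^{\zeta-\lambda^2/2}-1|=2\Psi(\lambda)$.

\medskip
\noindent\underline{Proof of 1).}
The upper bound is trivial for $\sigma>1$. For $\sigma\le1$ it is (\ref{expan}) with $J=0$.

For the lower bound, take $J=1$ and $g(G)=\operatorname{sign}K_0^\diamond$. Since $\Vert K_0^\diamond\Vert_1\ge c\sigma$, we get $2\TV(F)\ge c\sigma-C\sigma^2-C\theta^b$ for $\sigma\le1$. This settles the case $\sigma\le\sigma_1$, for a small constant $\sigma_1$. For $\sigma>\sigma_1$ and small $\theta$, use 2). For the remaining $\theta$, enlarge $C$. $\Box$

\section{Matricial case: multiple integrals}\label{sec:mat}

\subsection{Trace tensors}

From now on, $V$ is the space of $N\times N$ Hermitian matrices with the scalar product $x\cdot y=N\Tr(xy)$. Then $d=N^2$, the standard Gaussian vector is the $\mathrm{GUE}(N^{-1})$ matrix, and $W^{(N)}$ is an isonormal process over $\HH=V\otimes L^2(\R)$.

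Let $\tr=N^{-1}\Tr$. A permutation $\pi$ of $l$ points defines a \emph{trace tensor}, namely the complex multilinear form
\[
t_\pi(x_1,\dots,x_l)=N^2\prod_{\text{cycles }(i_1\dots i_p)\text{ of }\pi}\tr(x_{i_1}\cdots x_{i_p}).
\]
For $l=0$ it is the number $N^2$. For $l=2$ we get $\Id$ and the orthogonal projection $\Pi:x\mapsto(\tr x)I_N$. The following rules are proved in Sec. \ref{sec:app}.

\begin{lemma}\label{lemtr}
\begin{enumerate}
\item[1)] If $\pi$ has $j$ cycles, then $|t_\pi|=N^{2-j}$. All proper flattenings of $t_\pi$ have norm at most $1$. The sum of the $t_\pi$ over the cycles of length $l$ has squared norm $(l-1)!\,N^2+O(1)$.
\item[2)] A connected diagram of trace tensors, even with pairs inside a vertex, has value $N^{-2g}t_{\pi'}$. The integer $g\ge0$ and the permutation $\pi'$ do not depend on $N$.
\end{enumerate}
\end{lemma}

Call a real coefficient \emph{regular} if it equals $c_\infty+O(N^{-2})$, where $c_\infty=O(1)$ does not depend on $N$. All our matrices have the form
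\begin{equation}\label{form}
F=\sum_{q=1}^nI_q(A_q\otimes h_q),
\end{equation}
with the following properties.
\begin{itemize}
\item The $h_q\in L^2(\R^q)$ are real, symmetric and independent of $N$. They satisfy $|h_q|\le C$ and $|h_n|\ge c$.
\item $A_q\in V\otimes V^{\odot q}$ is a real tensor which is a combination of trace tensors with regular coefficients.
\item $A_n$ is the average of the $t_\pi$ over the cycles of length $n+1$.
\end{itemize}
Constants below are uniform in $N$ and in such kernels $h_q$. Let $\omega_k$ be the largest absolute value of a connected diagram with $k$ vertices among the $h_q$ and no free leg.

\begin{proposition}\label{propM}
The covariance operator $\Sigma$ of (\ref{form}) satisfies $c\,\Id\le\Sigma\le C\,\Id$. The matrix $Y=\Sigma^{-1/2}F$ has the following properties.
\begin{enumerate}
\item[1)] It is $C\omega_4^{1/4}$-spread.
\item[2)] For each $p$, $\E\tr Y^p$ is regular and $\Var(\tr Y^p)=O(N^{-2})$.
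\item[3)] For $k\ge3$, its cumulant $\kappa_k$ is $\omega_k$ times a regular combination of trace tensors, and
\begin{equation}\label{normk}
\frac{|\kappa_k|}{\sqrt{k!}}=\frac{N|R_k|}{\sqrt k}+O(\omega_k),\qquad R_k=O(\omega_k).
\end{equation}
Here $R_k$ is the $k$th free cumulant of the large $N$ limit in moments of $F$, rescaled to variance one.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lemtr} 2), $\Sigma=\alpha\,\Id+\beta\,\Pi$ with regular $\alpha,\beta$. The covariance of the $n$th chaos is $n!\,|h_n|^2A_n\otimes_nA_n$, a sum of nonnegative multiples of $\Id$ and $\Pi$. The terms which pair a cycle with its inverse already give $|h_n|^2\Id$. Hence $c\,\Id\le\Sigma\le C\,\Id$.

For $N\ge2$, the eigenvalues of $\Sigma$ are $\alpha$ and $\alpha+\beta$. So $\Sigma^{-1/2}$ is a regular combination of $\Id$ and $\Pi$; at $N=1$ this only requires boundedness. Thus $Y$ has kernels $A_q'\otimes h_q$, where the $A_q'$ are regular combinations of trace tensors. Every diagram or flattening of these kernels is the tensor product of a matrix part and a time part.

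1) The matrix parts in (S1) and (S2) are bounded by Lemma \ref{lemtr}. A proper flattening of $h_q$ with $r$ inputs has norm at most $|h_q\otimes_rh_q|^{1/2}\le\omega_4^{1/4}$. This gives (S1). It also gives $|h_q\otimes_qh_{q'}|\le C\omega_4^{1/4}$ for $q<q'$, and hence (S2).

2) Represent $N^2\tr Y^p$ by a trace tensor attached to $p$ copies of $Y$. A joint cumulant of $j$ such variables is a sum of diagrams whose matrix part is connected. It is therefore $N^2$ times a regular coefficient. The cases $j=1,2$ give 2). Since $\tr F=O(1/N)$ in every $L^p$, the limit in moments of $Y$ is that of $F$, rescaled to variance one.

3) The first assertion follows from the diagram formula. After symmetrization, all cycles of length $k$ have the same coefficient. For $N\ge k$, evaluation on matrix units shows that this coefficient is $N^{k-1}$ times the joint cumulant of $Y_{12},Y_{23},\dots,Y_{k1}$.

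By \cite[Th. 2.6]{CMSS}, this quantity tends to the $k$th free cumulant for any unitarily invariant ensemble with a second order limit distribution. The last condition means that the $\E\tr Y^p$ and the covariances of the $\Tr Y^p$ converge, and that the higher joint cumulants of the $\Tr Y^p$ tend to zero. It was checked in the proof of 2).

By Lemma \ref{lemtr} 1), the tensors with at least two cycles and the corrections of order $N^{-2}$ have bounded Hilbert norm. Hence $\kappa_k=R_k\sum_{\pi\text{ a $k$-cycle}}t_\pi+O(\omega_k)$, which gives (\ref{normk}).
\end{proof}

\subsection{The fourth moment theorem}

Let $f\in L^2(\R^n)$ be real and symmetric with $|f|=1$. The matrix $I_n^N(f)$ is (\ref{form}) with $h_n=f$ and no other term. In the genus expansion of its moments \cite{AB,DR}, only noncrossing pairings survive as $N\to\infty$, so its limit is $I_n^S(f)$. By \cite{KNPS},
\[
R_3=\tau(I_n^S(f)^3)=(f\otimes_{n/2}f)\cdot f,\qquad R_4=\tau(I_n^S(f)^4)-2=\sum_{r=1}^{n-1}|f\otimes_rf|^2,
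\]
where $R_3=0$ for odd $n$. Put $\M(f)=\max(|R_3|,R_4)$.

\begin{theorem}\label{thFM}
Fix $n\ge2$, and let $f\in L^2(\R^n)$ be real and symmetric with $|f|=1$.
\begin{enumerate}
\item[1)] There are $c_n,C_n>0$ such that, for every such $f$ and every $N\ge1$,
\[
c_n\min(1,N\M(f))\le\TV(I_n^N(f))\le C_n\min(1,N\M(f)).
\]
\item[2)] As $R_4\to0$, uniformly in $f$,
\[
\sup_{N\ge1}\Big|\TV(I_n^N(f))-\Psi\Big(N\sqrt{R_3^2/3+R_4^2/4}\Big)\Big|\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1) shows that the distance in dimension $N$ has the order of $N$ times the scalar distance, until it saturates.

For example, let $X_1,\dots,X_K$ be independent $\mathrm{GUE}(N^{-1})$ matrices. The matrix $K^{-1/2}\sum(X_k^2-I_N)$ is asymptotically Gaussian exactly when $K\gg N^2$. This parallels the threshold of $N^3$ degrees of freedom for Wishart matrices \cite{BDER,JL}. With alternating signs in the sum, the condition becomes $K\gg N$.
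\end{remark}

\begin{remark}
Mirror symmetry of $f$ would not suffice. For orthonormal $e_k,e_k',y$, take
\[
f=(2K)^{-1/2}\sum_{k\le K}(e_k\otimes y\otimes e_k'+e_k'\otimes y\otimes e_k).
\]
Its Wigner integral has free cumulants $R_3=0$ and $R_4=1/K$. Yet for $N=1$ the integral tends to a product of two independent Gaussian variables.
\end{remark}

We need one more estimate, proved in Sec. \ref{sec:app}. Similar bounds appear in \cite{BBNP}.

\begin{lemma}\label{lemom}
For the single kernel $f$, we have $\omega_3=|R_3|\le R_4^{1/2}$ and $\omega_4\le R_4$. For $k\ge5$, we have $\omega_k\le CR_4^{5/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thFM}]
Write $F=I_n^N(f)$ and $\M=\M(f)$. We have $\TV(F)=\TV(Y)$, and $Y$ is $\theta$-spread with $\theta=C_0R_4^{1/4}$. This $\theta$ is bounded since $R_4\le n-1$.

Use Theorem \ref{thV} with $a=9$, $b=5$ and $m=15n$. Its condition $N^2\le\theta^{-9}$ holds when $NR_4$ is bounded and $R_4$ is small. By (\ref{normk}) and Lemma \ref{lemom},
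\begin{equation}\label{sig}
\sigma=N\sqrt{R_3^2/3+R_4^2/4}+O(\M+NR_4^{5/4}).
\end{equation}

For 2), take a sequence with $R_4\to0$. After extraction, either $NR_4$ is bounded or it tends to infinity. In the first case, apply Theorem \ref{thV} 2) and (\ref{sig}). In the second, $|\kappa_4|\to\infty$ by (\ref{normk}), and Theorem \ref{thV} 3) applies.

The upper bound in 1) is trivial unless $NR_4$ is small. In that case it follows from Theorem \ref{thV} 1) and (\ref{sig}).

For the lower bound, we first show that
\begin{equation}\label{low}
|\kappa_3|+|\kappa_4|\ge cN\M\qquad\text{for all }N.
\end{equation}
For $N\ge N_0(n)$ this follows from (\ref{normk}). Now fix $N$. We have $\Tr F=I_n(w\otimes f)$ for a fixed nonzero symmetric tensor $w$. For even $n$, the third cumulant of $\Tr F$ is a fixed multiple of $R_3$. The multiple is positive by Lemma \ref{lemtr} 2). The fourth cumulant is at least $\sum_{r=1}^{n-1}|w\otimes_rw|^2|f\otimes_rf|^2\ge cR_4$, by \cite[Lemma 5.2.4]{NPbook}. Since $\Tr F=F\cdot I_N/N$ and $|I_N/N|=1$, (\ref{low}) follows.

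Suppose that $\TV(F)/\min(1,N\M)\to0$ along a sequence. By Theorem \ref{thV} 3) and (\ref{low}), $N\M$ is bounded. We claim that $R_4\to0$. Otherwise, along a subsequence, $R_4\ge c$ and $N$ is constant. Then $\Tr F$ tends to a Gaussian variable and has bounded moments, so its fourth cumulant tends to zero. This contradicts $R_4\ge c$.

Theorem \ref{thV} 1) now gives $\TV(F)\ge c\min(1,N\M)-CR_4^{5/4}$, which contradicts our assumption.
\end{proof}

\section{Matricial case: fluctuations}\label{sec:fluc}

Let $\rho(t)=\int\varphi(t+u)\varphi(u)\,du$ and $\sigma_n^2=\int_\R\rho^n$. For $n\ge2$, define
\[
\gamma_3=\sigma_n^{-3}\,(\rho^{n/2}*\rho^{n/2}*\rho^{n/2})(0)\quad(n\text{ even}),\qquad
\gamma_4=\sigma_n^{-4}\sum_{r=1}^{n-1}\Vert\rho^r*\rho^{n-r}\Vert_2^2 .
\]
The Fourier transform $|\hat\varphi|^2$ of $\rho$ is positive outside a discrete set. The same then holds for every power of $\rho$. Hence $\sigma_n^2$, $\gamma_3$ and $\gamma_4$ are positive.

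\begin{theorem}\label{thW}
\begin{enumerate}
\item[1)] Let $n\ge2$. As $\ve\to0$, uniformly in $N\ge1$,
\[
\TV(F_\ve(H_{\alpha_n}))=o(1)+
\begin{cases}\Psi\big(\gamma_3N\sqrt{\ve/3}\big)&\text{for even }n,\\[2pt]
\Psi\big(\gamma_4N\ve/2\big)&\text{for odd }n.\end{cases}
\]
In particular, the distance tends to zero if and only if $N^2\ve\to0$ for even $n$, and if and only if $N\ve\to0$ for odd $n$.
\item[2)] Let $P$ be a real polynomial of degree at least $2$, and let $a\ge1$ be an integer. Let $R_k(\ve)$ be the free cumulants of $\int_0^1P(\mathbf S^\ve(t))\,dt$, centered and rescaled to variance one. As $\ve\to0$, uniformly in $N\le\ve^{-a}$,
\[
\TV(F_\ve(P))=\Psi\bigg(N\Big(\sum_{k=3}^{2a+2}\frac{R_k(\ve)^2}{k}\Big)^{1/2}\bigg)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_t=\varphi(t-\cdot)$ and $h_q=\ve^{1/2}\int_0^{1/\ve}\varphi_t^{\otimes q}\,dt$. A connected diagram on $k$ such kernels, with $n_{ij}$ pairs between vertices $i$ and $j$, has value
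\begin{equation}\label{time}
\ve^{k/2}\int_{[0,1/\ve]^k}\prod_{i<j}\rho(t_i-t_j)^{n_{ij}}\,dt=\ve^{k/2-1}(\gamma+O(\ve)).
\end{equation}
Here $\gamma$ is the integral over $\R^{k-1}$ with $t_1=0$. Indeed, the integrand is bounded and translation invariant, and it vanishes unless all the $t_i$ are within a bounded distance of $t_1$. Thus $\omega_k=O(\ve^{k/2-1})$ and $|h_n|^2=\sigma_n^2+O(\ve)$.

1) By scaling, $F_\ve(H_{\alpha_n})$ has the law of $\pm I_n^N(h_n)$. For $f=h_n/|h_n|$, formula (\ref{time}) gives $R_4\sim\gamma_4\ve$. For even $n$ it also gives $R_3\sim\gamma_3\sqrt\ve$. Apply Theorem \ref{thFM} 2), noting that $\Psi(x(1+o(1)))-\Psi(x)\to0$ uniformly in $x\ge0$.

2) We may take $P$ monic of degree $n$. By scaling and the chaos expansion, $F_\ve(P)$ has the law of (\ref{form}) with $A_q=\E\nabla^qP(G)/q!$. Wick's formula and Lemma \ref{lemtr} 2) show that these tensors have the required form. The large $N$ limit of $F_\ve(P)$ is the corresponding functional of $\mathbf S^\ve$, see \cite[Sec. 4]{DR}.

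By Proposition \ref{propM}, Theorem \ref{thV} 2) applies with $\theta=C\ve^{1/4}$ and with $8a+1$ in place of $a$. In (\ref{normk}), the errors are $O(\sqrt\ve)$. For $k\ge2a+3$ we also have $N|R_k|=O(\sqrt\ve)$. This proves 2).
\end{proof}

\begin{remark}
In the Gaussian regime of 1), the comparison matrix may be replaced by the limit matrix of \cite{DR}. The two covariances are proportional, with ratio $1+O(\ve)$, and this costs $O(N\ve)$ in total variation.
\end{remark}

\begin{remark}
Mixing chaoses can move the threshold beyond $1/\ve$. Assume $\int\varphi\ne0$ and take $P(x)=x+\lambda(x^3-2x)$. All odd free cumulants vanish. Before rescaling to variance one, the fourth free cumulant of the limit of $F_\ve(P)$ is $\ve(\gamma(\lambda)+O(\ve))$.

Here $\gamma$ is a quartic polynomial with a positive leading coefficient, and $\gamma(\lambda)=4\lambda(\int\rho)^3+O(\lambda^2)$. So it has a negative root. At this root, $R_4$ and $R_6$ are $O(\ve^2)$, and $\TV(F_\ve(P))\to0$ as soon as $N\ve^2\to0$.
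\end{remark}

\section{Asymptotics beyond the threshold}\label{sec:beyond}

For a uniformly convex polynomial $v$, let $\nu_{v,N}$ be the probability measure on $V$ with density proportional to $e^{-N\Tr v(x)}$.

\begin{theorem}\label{thMM}
Fix an integer $a\ge1$, and consider one of the following situations:
\begin{itemize}
\item $F=I_n^N(f)$ as in Theorem \ref{thFM}, and $\omega=\M(f)$;
\item $F=F_\ve(P)$ with $\ve$ small, and $\omega=\sqrt\ve$, where $P$ is $H_{\alpha_n}$ or a real polynomial of degree $n$, with $n\ge2$.
\end{itemize}
Let $\Sigma$ be the covariance of $F$. There is a real polynomial $v$, not depending on $N$, with $v''\ge1/2$, such that
\[
\sup_A\big|\mathbb P(\Sigma^{-1/2}F\in A)-\nu_{v,N}(A)\big|\le C\omega\qquad\text{for all }N\le\omega^{-a}.
\]
The degree of $v$ is at most $C$, and the coefficients of $v(x)-x^2/2$ are bounded by $C\omega$. The constant $C$ depends only on $a,n$ in the first situation, and on $a,P,\varphi$ in the second.
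\end{theorem}

\begin{remark}
The map $\Sigma^{-1/2}$ only rescales the trace and the traceless part of $F$. So, outside an event of probability $O(\omega)$, all the eigenvalues of $F$ can be coupled to coincide with a random affine image of an orthogonal polynomial ensemble. We make no claim here when $N$ exceeds every power of $1/\omega$.
\end{remark}

\begin{proof}
We may assume that $\omega$ is small, since otherwise $v=x^2/2$ works. By Lemma \ref{lemom} or (\ref{time}), $\omega_k\le C_k\omega$ for every $k\ge3$. We apply Sec. \ref{sec:vec} to $Y=\Sigma^{-1/2}F$, with $\theta=C\omega^{1/4}$, $b=4(a+1)$, and $8a+1$ in place of $a$. Then $N\theta^b=O(\omega)$ and $Ns=O(\omega)$.

Fix a smooth compactly supported $g:V\to V$ with $|g|\le1$. Call \emph{term of type} $(j,l)$ an expression
\[
\omega^l\,c\;\E[T(Y)\cdot\nabla^jg_s(Y)].
\]
Here $c$ is regular, and $T(x)$ is a trace tensor with some legs evaluated at $x$ and $j+1$ legs left free.

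By Lemma \ref{lemtr} 2), $|T(x)|^2$ is a product of normalized traces of powers of $x$, times a power of $N$ at most $N^2$. Proposition \ref{propM} 2) then gives $\Vert T(Y)\Vert_2\le CN$. By Lemma \ref{lemIBP} 1), a term of type $(j,l)$ is $O(N\omega^l)$. In particular, it is $O(\omega)$ if $l\ge a+1$.

\medskip
\noindent\underline{Removing the derivatives.}
Take a term of type $(j,l)$ with $j\ge1$. Contract $T(x)$ with $\nabla^{j-1}g_s(x)$, leaving free one leg which was paired with a derivative. This defines a vector field $h(x)$, and
\[
\dv h=T\cdot\nabla^jg_s+(\dv T)\cdot\nabla^{j-1}g_s .
\]
Formula (\ref{stein}) for $h$, with all functions evaluated at $Y$, reads
\begin{align*}
\E[T\cdot\nabla^jg_s]={}&\E[Y\cdot h]-\E[(\dv T)\cdot\nabla^{j-1}g_s]\\
&-\sum_{k=3}^m\frac{\kappa_k\cdot\E\nabla^{k-1}h}{(k-1)!}-\E[\Gamma\cdot\nabla^mh].
\end{align*}
Multiply by $\omega^lc$ and expand with Leibniz's rule.
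\begin{itemize}
\item In $Y\cdot h$, one more leg of $T$ is evaluated at $Y$. In $\dv T$, two legs of $T$ are contracted. By Lemma \ref{lemtr} 2), the first line gives terms of type $(j-1,l)$.
\item Each $\kappa_k$ is $\omega$ times a regular combination of trace tensors, and it shares at least one leg with $T$. So the sum over $k$ gives terms of types $(j',l+1)$.
\item The last expectation is $O(N\Vert\Gamma\Vert_2)=O(\omega)$, by Lemma \ref{lemIBP} 1).
\end{itemize}
Each step either increases $l$, or keeps $l$ and decreases $j$. After a bounded number of steps, only terms with $j=0$ or $l\ge a+1$ remain. The procedure depends neither on $N$ nor on $g$.

By (\ref{stein}), $\E[Y\cdot g_s-\dv g_s]$ is a sum of terms with $l=1$, up to $O(\omega)$. It is therefore a sum of terms of types $(0,l)$ with $l\ge1$, up to $O(\omega)$. These have the form
\[
\omega^l\,c\;\E\Big[(Y^i\cdot g_s(Y))\prod_r\tr Y^{p_r}\Big].
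\]
Replace $c$ by $c_\infty$, and replace each $\tr Y^{p}$ by the large $N$ limit of its mean. By Proposition \ref{propM} 2), the scalar factor changes by $O(1/N)$ in $L^2$, while $|Y^i|$ is $O(N)$ in $L^2$. So the error is $O(\omega)$. We obtain a real polynomial $w$, independent of $N$ and $g$, such that
\[
\E[(Y-w(Y))\cdot g_s(Y)-\dv g_s(Y)]=O(\omega).
\]
Its coefficients are $O(\omega)$, and its degree is at most a constant $p\ge1$.

\medskip
\noindent\underline{The potential.}
Define $v$ by $v(0)=0$ and
\[
v'(x)=x-w(x)+\omega^{a+1}x^{2\ell+1},\qquad\ell=p(a+2).
\]
For $|x|\le\omega^{-1/(2p)}$, we have $|w'(x)|\le C\sqrt\omega\le1/2$. For larger $|x|$, we have $\omega^{a+1}x^{2\ell}\ge|x|^p\ge|w'(x)|$. Hence $v''\ge1/2$. The added monomial changes the previous estimate by $O(N\omega^{a+1})=O(\omega)$.

Put $Y_s=Y+sZ$. H\"older's inequality for the trace gives $\E|v'(Y_s)-v'(Y)|=O(Ns)$. Therefore
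\[
\big|\E[v'(Y_s)\cdot g(Y_s)-\dv g(Y_s)]\big|\le C\omega .
\]
The gradient of $N\Tr v(x)$ in $V$ is $v'(x)$. Let $\varrho$ be the smooth density of $Y_s$ with respect to $\nu_{v,N}$. Integrating by parts and taking the supremum over $g$, we get
\[
\int|\nabla\varrho|\,d\nu_{v,N}\le C\omega .
\]
The trace of a convex function of a Hermitian matrix is convex, so the Hessian of $N\Tr v$ is at least $\Id/2$. By the isoperimetric theorem of \cite{BL}, any such measure $\nu$ satisfies $\int|\varrho-\int\varrho\,d\nu|\,d\nu\le C\int|\nabla\varrho|\,d\nu$, with a universal constant. So the law of $Y_s$ is within $C\omega$ of $\nu_{v,N}$. Lemma \ref{lemIBP} 3) allows us to replace $Y_s$ by $Y$.
\end{proof}

\section{Appendix: computations on diagrams for Sections \ref{sec:vec} and \ref{sec:mat}}\label{sec:app}

We use the following rule. Order the vertices of a diagram, and declare each free leg to be an input or an output. Let each vertex act as an operator whose inputs are its free input legs and its legs paired with earlier vertices. The flattening of the diagram is the composition of these operators, tensored with identities. Its norm is thus at most the product of their norms. Several vertices may first be merged into one.

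\subsection{Proof of Lemma \ref{lemflat}}

1) We may assume that the $V$-leg of $f_q$ is an input. Put $f_q$ first. Both operators have norm at most $1$. By (S1), one of them has norm at most $\theta$, unless all free $\HH$-legs of $f_q$ are outputs and all those of $f_{q'}$ are inputs.

Consider this remaining case. If $r=\min(q,q')$, the bound is (S2). If $r<\min(q,q')$, put $f_{q'}$ first. Then (S1) applies to both vertices.

2) Call a vertex an input or an output according to its $V$-leg. List the inputs by decreasing graph distance to the set of outputs. Then list the outputs by increasing distance to the set of inputs. Every input has a later neighbour, and every output has an earlier one. So each vertex has norm at most $\max(1,\theta)$.

Now let $k\ge3$ and $\theta\le1$. If two inputs or two outputs are adjacent, (S1) applies to one of them. Otherwise, merge an adjacent input and output, and place them after all other inputs and before all other outputs. The merged vertex still has an $\HH$-leg, since the diagram is connected. Its norm is at most $\theta$ by 1), and the other norms are at most $1$. $\Box$

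\subsection{Proof of Lemma \ref{lemtr}}

1) The complexification of $V$ has the orthonormal basis $N^{-1/2}E_{ik}$, which identifies it with $\mathbb C^N\otimes\mathbb C^N$. In this basis, $t_\pi$ is $N^{2-j-l/2}$ times a product of $l$ copies of $\sum_ie_i\otimes e_i$. Each copy links a leg to its image by $\pi$. It has Hilbert norm $\sqrt N$, and it has operator norm $1$ when its ends are on opposite sides of a flattening.

Hence $|t_\pi|=N^{2-j}$, which is at most $1$ for $j\ge2$. For $j=1$, a proper flattening cuts at least two links, so its norm is again at most $1$.

For two cycles $\pi,\pi'$ of length $l$, the scalar product of $t_\pi$ and $t_{\pi'}$ is $N^{2-l+i}$, where $i$ is the number of cycles of $\pi^{-1}\pi'$. This permutation is even, so $i\le l-2$ unless $\pi=\pi'$. The last assertion of 1) follows.

2) For deterministic matrices $x,y$,
\[
\E[\tr(xG)\tr(yG)]=N^{-2}\tr(xy),\qquad\E\tr(xGyG)=\tr x\,\tr y .
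\]
By the first identity, contracting two trace tensors along one leg gives a trace tensor. Do this along a spanning tree. Each remaining contraction either splits a cycle, with factor $1$, or merges two cycles, with factor $N^{-2}$. $\Box$

\subsection{Proof of Lemma \ref{lemom}}

In a connected diagram with $k\ge3$ vertices, two adjacent vertices share between $1$ and $n-1$ legs. Once merged, they have Hilbert norm at most $R_4^{1/2}$. A single vertex has norm at most $1$, and at most $R_4^{1/4}$ in a proper flattening.

For $k=3$, every two vertices share $n/2$ legs, which gives the first claim.

For $k\ge4$, the adjacency matrix divided by $n$ is doubly stochastic with zero diagonal. By Birkhoff's theorem, some permutation sends each vertex to a neighbour. Its cycles have length at least $2$. For $k=4$, this provides two disjoint adjacent pairs, so $\omega_4\le R_4$.

Let $k\ge5$. If all cycles have length $2$, there are three disjoint adjacent pairs, and the value is at most $R_4^{3/2}\le CR_4^{5/4}$. Otherwise the diagram contains a path $v_1,\dots,v_5$ of distinct vertices. Indeed, either some cycle has length at least $5$, or a cycle of length $3$ or $4$ is adjacent to another cycle. Put the merged pair $\{v_1,v_2\}$ first and the merged pair $\{v_4,v_5\}$ last. Then $v_3$ acts through a proper flattening, and the value is at most $R_4^{1/2}R_4^{1/4}R_4^{1/2}$. $\Box$

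\end{document}
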